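\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sign}}

\title{The Price of Interval Contracts in Network Control\\ Using Local Information Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network can dispense with a central planner by promising their neighbors intervals in which their orders will lie. Darivianakis, Georghiou, Shafiee and Lygeros use such rectangular forecast sets in energy hubs and supply chains. We ask for which agents intervals suffice on every network, and how much they lose over time. We define their \emph{price} as the factor by which a box of uncertain inflows must shrink when an unrestricted central planner is replaced by interval contracts. In a single period, the price is one on every network exactly for \emph{hereditarily order-convex} agents, a class that includes batteries, generalized polymatroids and convex production with free disposal. Over $T$ periods, if orders may be announced in advance, the worst-case price for this class is exactly $T$. For storage networks with symmetric capacities it is exactly the mean absolute value of a sum of $T$ random signs. For storage networks with $M\ge T$ agents it is $\min\{T,\log M\log T\}$ up to a factor $O((\log\log M)^3)$. In storage networks, contracts tolerate as much uncertainty as any centralized affine policy, and the same three expressions give the worst-case loss of affine policies.
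\end{abstract}
\textbf{Keywords:} robust optimization; local information; forecast sets; quantity flexibility contracts; network flows; decision rules.

\section{Introduction}
Energy communities and supply chains consist of agents that exchange goods but prefer not to share data. Darivianakis, Georghiou, Shafiee and Lygeros \cite{DGSL} control such systems through \emph{forecast sets}. Each agent announces a set containing the quantities by which it will affect its neighbors, and the neighbors guard against every element of that set. In both applications of \cite{DGSL} the sets are boxes. The design is then a family of bilateral interval contracts, akin to the quantity flexibility contracts of \cite{TL}.

The reported cost gap to centralized affine policies is about $2\%$ in an energy hub and zero in a supply chain without delays. The exactness result of \cite[Proposition 1]{DGSL}, however, needs sets of arbitrary shape and an acyclic network of depth one. We keep the boxes, allow every network, and look for conditions on the \emph{agents}.

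The literature on assume-guarantee contracts provides tractable inner approximations of decentralized design problems \cite{GSB,LB}. The literature on affine policies \cite{BGGN} compares two centralized designs. Affine policies are optimal for one-dimensional multistage problems with interval uncertainty \cite{BIP,ISS} and for certain tree-shaped supply chains \cite{STZ}. Approximation bounds are known for covering problems \cite{BG,EG,TWS}, whereas \cite{EG} exhibits an unbounded cost gap for network recourse and asks for guarantees in that case. In two-stage network design with correlated demands, oblivious routing can lose a logarithmic factor \cite{GOS}. We know of no published tight bound for interval contracts, or for affine policies, on general multistage networks with box uncertainty.

This paper makes three contributions.
\begin{itemize}
\item[$\diamond$] We characterize the agents for which one-period interval contracts are lossless on every network. The condition involves only two ports of an agent at a time. The result has the form of the maximal domain theorems for trading networks \cite{HKNOW}, but our domain also contains agents with complementary inputs.
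\item[$\diamond$] We show that the worst-case loss over $T$ periods is exactly $T$. For storage networks with symmetric capacities we also find the exact constant, which grows like $\sqrt{2T/\pi}$. The lower bounds allow nonlinear local policies.
\item[$\diamond$] For storage networks, we show that contracts match centralized affine policies, and we determine the loss in terms of network size up to doubly logarithmic factors. With $n$ agents and $n$ periods it is $(\log n)^{2-o(1)}$.
\end{itemize}

Our proofs borrow several tools. For ordinary flows in one period, the use of two extreme scenarios is a standard consequence of flow decomposition. The logarithmic upper bound uses exponential thresholds, as in random metric partitions \cite{Bartal} and the sparse vector technique \cite{DR}, together with the usual contraction of short arcs. The tree of periods in the corresponding lower bound was suggested by hard instances for private online counting \cite{CLNSS}. Its analysis uses the martingale John--Nirenberg argument \cite{Garsia}.

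Section~\ref{sec:form} sets up the two designs. Section~\ref{sec:hoc} treats general convex agents, Section~\ref{sec:storage} treats storage networks, and Section~\ref{sec:ex} gives two small examples. Appendix~\ref{app} contains the proofs.

\textbf{Notation:} We write $\mc M=\{1,\dots,M\}$, $\mc T=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$. Inequalities and absolute values of vectors are componentwise. A \emph{box} is a product of compact intervals, which may be single points. A set $Q$ is \emph{order-convex} if $\alpha\le\beta\le\alpha'$ and $\alpha,\alpha'\in Q$ imply $\beta\in Q$. The variables $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and $\gamma_T=\E|\epsilon_1+\dots+\epsilon_T|$.

\section{Problem formulation}\label{sec:form}
\subsection{Agents, constraints, and uncertainty}
A network is a finite directed multigraph without loops on the agents $\mc M$ and a node $o$, the \emph{grid}. Arcs between agents are \emph{lines}, and the others are \emph{grid arcs}. The flow $f_e$ on arc $e$ is decided in period $\tau_e\in\mc T$ and must lie in a compact capacity interval $[\underline f_e,\overline f_e]$. A connection that is used in every period is represented by $T$ parallel arcs.

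Agent $i$ receives an uncertain inflow $\xi_{i,t}$ in period $t$. Given widths $w_{i,t}\ge0$, the uncertainty set at \emph{level} $\theta\ge0$ is
\[
\Xi(\theta)=\{\xi:\ |\xi_{i,t}|\le\theta w_{i,t}\ \ \forall i\in\mc M,\ t\in\mc T\}.
\]
We write $w^k$ for the array that equals $w$ in period $k$ and vanishes in the other periods.

The \emph{ports} of agent $i$ are its incident arcs and its inflows with $w_{i,t}>0$. The vector $x_i$ lists the net inflows at these ports, so its entries are $\pm f_e$ and $\xi_{i,t}$. The agent's dynamics and constraints are summarized by $x_i\in\mc O_i$, where $\mc O_i$ is closed and convex. The main example is the \emph{storage agent} of \cite[Section 5.2]{DGSL}:
\begin{equation}\label{eq:storage}
I_{i,t+1}=I_{i,t}+b_{i,t}+\xi_{i,t}+\sum_{e\text{ into }i,\ \tau_e=t}f_e-\sum_{e\text{ out of }i,\ \tau_e=t}f_e .
\end{equation}
Here $I_{i,1}=0$, the nominal inflows $b_{i,t}$ are given, and each $I_{i,t+1}$ must lie in a given compact interval. A \emph{storage network} consists of storage agents only.

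\subsection{Designing policies with centralized information exchange}
A centralized policy chooses each $f_e$ as an arbitrary function of all inflows up to and including period $\tau_e$. It is feasible at level $\theta$ if the capacities and the constraints $x_i\in\mc O_i$ hold throughout $\Xi(\theta)$. The supremum $\theta_C$ of the feasible levels is a multistage version of the flexibility index of \cite{SG}. We consider networks with $0<\theta_C<\infty$. The strictly causal timing of \cite{DGSL} is obtained by placing decisions and inflows in alternate periods.

\subsection{Designing policies with interval contracts}
A contract on a line $e$ between $i$ and $j$ consists of a firm quantity $z_e$ and \emph{rights} $y^k_{e,i},y^k_{e,j}\ge0$ for $k\le\tau_e$. In period $k$, agent $i$ announces a revision $q^k_{e,i}\in[-y^k_{e,i},y^k_{e,i}]$, and agent $j$ does likewise. The delivered flow is
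\[
f_e=z_e+\sum_{k\le\tau_e}(q^k_{e,i}+q^k_{e,j}).
\]
The line must be able to carry whatever the contract permits:
\begin{equation}\label{eq:cap}
z_e\pm\sum_{k\le\tau_e}(y^k_{e,i}+y^k_{e,j})\in[\underline f_e,\overline f_e].
\end{equation}
Thus the forecast sets are boxes of revisions, as in \cite[Remark 1]{DGSL}. The experiments in \cite{DGSL} use only $k=\tau_e$. Rights with $k<\tau_e$ provide advance notice, as do the rolling schedules of \cite{TL}. Section~\ref{sec:ex} shows that no bound is possible without them.

In period $k$, a \emph{local policy} chooses the agent's revisions and its grid flows of that period, within their bounds. These choices are continuous functions of the agent's own inflows and of the revisions it has received up to and including period $k$. A design is feasible at level $\theta$ if each agent satisfies $x_i\in\mc O_i$ for all admissible inflows and \emph{all} revisions permitted to its neighbors. Let $\theta_L$ be the supremum of the levels at which some design is feasible.

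Brouwer's theorem provides mutually consistent revisions in each period. Selecting them period by period gives a centralized policy, so $\theta_L\le\theta_C$. We call $\theta_C/\theta_L\in[1,\infty]$ the \emph{price} of interval contracts in the network.

\section{Agents for which intervals suffice}\label{sec:hoc}
An interval contract cannot express that two quantities will rise together. The following condition says that the agent never relies on such a promise, even after bounds have been placed on its ports.

\begin{definition}
A closed convex set $\mc O$ is \emph{hereditarily order-convex} if, for every box $\mc B$, each projection of $\mc O\cap\mc B$ onto two coordinates is order-convex.
\end{definition}

For a polyhedron, this means that none of these polygons has an edge of finite positive slope.

\begin{proposition}\label{prop:examples}
The following sets are hereditarily order-convex: (i) constraint sets of storage agents; (ii) generalized polymatroids; (iii) closed convex sets with free disposal, meaning that $x\in\mc O$ and $x'\ge x$ imply $x'\in\mc O$.
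\end{proposition}

\begin{theorem}\label{thm:static}
Let $T=1$. If every $\mc O_i$ is hereditarily order-convex, then $\theta_L=\theta_C$. Conversely, if a closed convex set $\mc O$ is not hereditarily order-convex, then $\theta_L<\theta_C$ in some network formed by one agent with constraint set $\mc O$ and one storage agent.
\end{theorem}

The first statement places no restriction on cycles, depth or degrees. With several periods a loss appears, and its worst case can be identified exactly.

\begin{theorem}\label{thm:T}
For every $T$, the supremum of the price over networks of hereditarily order-convex agents equals $T$. The supremum over storage networks also equals $T$, and some storage network with at most $3\cdot8^T$ agents has price at least $T/2$.
\end{theorem}

In the networks that approach the bound, each supplier owns one unit and picks one of $2^T$ routes for it in the last period. A planner uses this choice to offset $T$ earlier inflows at once. Contracts must reserve a separate share of the supply for each period.

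\section{Storage networks}\label{sec:storage}
The \emph{time-expanded graph} of a storage network has nodes $v=(i,t)$ and $o$. An arc of period $t$ joins the period-$t$ copies of its ends. The level $I_{i,t+1}$ is the flow on a storage arc of period $t$ from $(i,t)$ to $(i,t+1)$, where $(i,T+1)$ means $o$. Let $\dv f$ denote outflow minus inflow at the nodes other than $o$, so that \eqref{eq:storage} reads $\dv f=b+\xi$. Consider the linear program
\begin{equation}\label{eq:LP}
\begin{array}{lll}
\text{maximize}&\theta\\
\text{subject to}&\dv z=b,\quad \dv g^k=\theta w^k&\forall k\in\mc T,\\
&g^k_e=0&\forall e,\ \forall k>\tau_e,\\
&z_e\pm\sum_k|g_e^k|\in[\underline f_e,\overline f_e]&\forall e,
\end{array}
\end{equation}
in which $e$ also ranges over storage arcs. Denote its value by $\theta_A$. The flow $g^k$ describes how the uncertainty of period $k$ is passed from agent to agent.

\begin{theorem}\label{thm:affine}
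In a storage network, $\theta_A$ is the largest level at which a centralized affine policy is feasible. Interval contracts with affine local policies attain this level. Their revisions can be computed sequentially within each period, without solving a fixed-point problem.
\end{theorem}

A storage network is \emph{symmetric} if $b=0$ and all capacity and storage intervals are symmetric about zero. This describes deviations from a nominal plan that leaves equal headroom in both directions.

\begin{theorem}\label{thm:sym}
For every $T$, the supremum of the price over symmetric storage networks equals $\gamma_T$.
\end{theorem}

In particular, contracts are lossless in symmetric networks for $T\le2$, while $\gamma_3=3/2$. For twelve periods, the horizon of the energy experiment in \cite{DGSL}, we have $\gamma_{12}<2.71$.

The networks that approach these constants are exponentially large. To account for size, let $\Lambda(M,T)$ be the supremum of the price over storage networks with at most $M$ agents and at most $T$ periods.

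\begin{theorem}\label{thm:size}
For all $M$ and $T$,
\[
\Lambda(M,T)\le\overline\Lambda:=\min\{T,\ 60\ln(15T)\log_2(8MT)\}.
\]
Moreover, there are absolute constants $c,C>0$ such that, for $M\ge16$ and $2\le T\le M$,
\[
c\,\frac{\min\{T,\ln M\ln T\}}{(\ln\ln M)^3}\le\Lambda(M,T)\le C\min\{T,\ln M\ln T\}.
\]
\end{theorem}

We do not know whether the doubly logarithmic factor can be removed, and we do not claim tightness when $T$ is much larger than $M$. For storage networks we prove every upper bound for $\theta_C/\theta_A$ and every lower bound for $\theta_C/\theta_L$. Since $\theta_A\le\theta_L$, Theorems~\ref{thm:T}, \ref{thm:sym} and~\ref{thm:size} also describe the worst-case loss of centralized affine policies in these networks.

The upper bound extends to costs. Charge a nonnegative convex cost $c_e(f_e)$ for each line, grid arc and storage arc to an incident agent. As in \cite{DGSL}, let the objective be the sum of the agents' worst-case costs.

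\begin{corollary}\label{cor:cost}
Suppose that a centralized policy for a storage network is feasible at level $\theta$ with objective $V$. For every $\varepsilon\in(0,1]$, some contract design with affine local policies is feasible at level $\varepsilon\theta/\overline\Lambda$ with objective at most $(1+\varepsilon)V$.
\end{corollary}

\section{Illustrative examples}\label{sec:ex}
\subsection{Assembly with and without disposal}
Let $T=1$. A supplier must ship exactly $1+\xi$ units, with $|\xi|\le\theta$, over two lines of capacity $[0,1]$. A manufacturer combines the two inflows and sells $u\in[0,1]$ to the grid, subject to $u=x_1=x_2$. Clearly $\theta_C=1$. Let $Y_s$ and $Y_m$ be the total rights of the two agents. The supplier needs $Y_s\ge\theta+Y_m$. The manufacturer must cancel any imbalance between the lines, so it needs $Y_m\ge Y_s$. Hence $\theta_L=0$.

If surplus inputs may be discarded, the constraint becomes $u\le\min\{x_1,x_2\}$. The inputs are still complements. Nevertheless, by Proposition~\ref{prop:examples} and Theorem~\ref{thm:static}, this manufacturer causes no loss in any one-period network of hereditarily order-convex agents.

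\subsection{The need for advance notice}
Two agents have large batteries that must be at level zero after period $2$. Agent $1$ receives an inflow $|\xi|\le\theta$ in period $1$. Agent $2$ has a grid arc in period $1$, and a line joins the agents in period $2$. Both arcs have capacity $[-1,1]$. Then $\theta_C=1$, and $\theta_L=1$ by Theorem~\ref{thm:sym}. If revisions are allowed only in period $2$, agent $1$ needs $y^2_{e,1}\ge\theta+y^2_{e,2}$. Agent $2$ has already used its grid arc and needs $y^2_{e,2}\ge y^2_{e,1}$. Only $\theta=0$ remains feasible.

\appendix
\section{Proofs}\label{app}
For a function $\phi$ on nodes with $\phi(o)=0$, write $\nabla_e\phi=\phi(\text{tail of }e)-\phi(\text{head of }e)$. We repeatedly use the identity
\begin{equation}\label{eq:parts}
\sum_{v\ne o}\phi(v)\dv f(v)=\sum_ef_e\nabla_e\phi .
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:examples}]
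(i) Let $x,x'\in\mc O\cap\mc B$. Their difference, together with the difference of the storage levels, is a flow along the agent's storage arcs. Decompose it into paths that follow its signs. Each path starts at a port with $x'_p>x_p$ or at the final storage level. It ends at a port with $x'_p<x_p$ or at the final storage level. Adding arbitrary fractions of these paths to $x$ gives a point of $\mc O\cap\mc B$. Thus the ports with $x'_p\ge x_p$ can be set independently to any values in $[x_p,x'_p]$.

(ii) Generalized polymatroids are defined by lower and upper bounds on sums of coordinates, so they are order-convex. Their coordinate projections and nonempty intersections with boxes are again generalized polymatroids \cite{FT}.

(iii) The set $\mc O\cap\mc B$ is closed under increases within $\mc B$, and its projections inherit this property.
\end{proof}

\subsection*{Preliminaries for the proof of Theorem~\ref{thm:static}}
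\begin{lemma}\label{lem:all}
If $\mc O$ is hereditarily order-convex, then for every box $\mc B$ the projection of $\mc O\cap\mc B$ onto any set $A$ of coordinates is order-convex.
\end{lemma}
\begin{proof}
We use induction on $|A|$; the cases $|A|\le2$ are immediate. Let $\alpha\le\alpha'$ lie in the projection, and shrink $\mc B$ so that its projection onto $A$ is $[\alpha,\alpha']$. By convexity, it suffices to attain each vertex $\beta\notin\{\alpha,\alpha'\}$ of this box.

Choose distinct $p,p'\in A$ with $\beta_p=\alpha'_p$ and $\beta_{p'}=\alpha_{p'}$. By induction, there are $x,x'\in\mc O\cap\mc B$ that agree with $\beta$ on $A\setminus\{p\}$ and on $A\setminus\{p'\}$, respectively. Then $x_A\le\beta\le x'_A$. Shrink $\mc B$ further by fixing the coordinates in $A\setminus\{p,p'\}$ at $\beta$, and apply the definition to the pair $p,p'$.
\end{proof}

\begin{lemma}\label{lem:upperT}
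If every $\mc O_i$ is hereditarily order-convex, then $\theta_L\ge\theta_C/T$.
\end{lemma}
\begin{proof}
Let $f(\cdot)$ be a centralized policy feasible at level $\theta>0$. Put $f^{k,\pm}=f(\pm\theta w^k)$ and $z^k=(f^{k,+}+f^{k,-})/2$. By causality, $f^{k,+}_e=f^{k,-}_e$ when $\tau_e<k$.

Let $x_i^{k,\pm}$ be the corresponding port vectors, $\mc B_i^k$ the box they span, and $A_i^k$ the set of ports at which $x_i^{k,+}>x_i^{k,-}$. By Lemma~\ref{lem:all}, each vertex of the projection of $\mc B^k_i$ onto $A^k_i$ extends to a point of $\mc O_i\cap\mc B_i^k$. Multilinear interpolation of these points gives a continuous map $\Psi_i^k$ that extends every point of the projected box to a point of $\mc O_i\cap\mc B_i^k$.

Set $z=T^{-1}\sum_kz^k$. A line with $f_e^{k,+}\ne f_e^{k,-}$ belongs to $A_i^k$ for exactly one of its ends $i$. Give the other end $j$ the right $y^k_{e,j}=|f_e^{k,+}-f_e^{k,-}|/(2T)$, and let all remaining rights be zero. Both quantities in \eqref{eq:cap} are averages of feasible values of $f_e$, so \eqref{eq:cap} holds.

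In period $k$, agent $i$ evaluates $\Psi_i^k$. As arguments it uses the inflow $T\xi_{i,k}$, the flows $z_e^k+Tq^k_{e,j}$ on lines in $A_i^k$, and the flows $z_e^k$ on grid arcs in $A_i^k$. These are admissible at level $\theta/T$. The result is a point $x_i^k\in\mc O_i$ with arc flows $f_e^k$, in which the uncertain inflows of all other periods vanish.

The agent announces $(f_e^k-z_e^k)/T$ wherever it holds a right. On a grid arc it uses $T^{-1}\sum_kf_e^k$. This respects the capacity, and it is causal because $f_e^k=z_e^k$ for $k>\tau_e$. The resulting port vector is $T^{-1}\sum_kx_i^k\in\mc O_i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:static}]
The first statement is Lemma~\ref{lem:upperT} with $T=1$. For the converse, choose a box $\mc B$ and two ports, say $1$ and $2$, such that the projection $Q$ of $\mc O\cap\mc B$ is not order-convex. Choose $\alpha\le\alpha'$ in $Q$ and $\beta\in[\alpha,\alpha']\setminus Q$.

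Make the other ports grid arcs with the bounds given by $\mc B$. For $p=1,2$, feed port $p$ by a line of capacity $[\alpha_p,\alpha'_p]$ from a storage agent with zero storage capacity. At level $1$, let the total inflow of that agent range over $[\alpha_1+\alpha_2,\alpha'_1+\alpha'_2]$, an interval of half-width $w>0$. Moving along the segment from $\alpha$ to $\alpha'$ shows that $\theta_C=1$.

Consider contracts feasible at a level $\theta\le1$, and put $\delta=(1-\theta)w$. When it receives zero revisions, the storage agent must be able to reach $f_p\ge\alpha'_p-\delta$ and $f_p\le\alpha_p+\delta$. Its rights therefore cover $[\alpha_p,\alpha_p']$ up to $\delta$ at each end. By \eqref{eq:cap}, the other agent's rights are at most $\delta$. That agent must respond to revisions that bring the flows within $\delta$ of $\beta$. Hence $Q$ has a point within $2\delta$ of $\beta$ in the maximum norm. As $Q$ is compact, $\delta$ is bounded away from zero, and $\theta_L<1$.
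\end{proof}

\subsection*{Preliminaries for the proof of Theorem~\ref{thm:T}}
All our remaining lower bounds use \emph{pooled} networks. These are storage networks that require $I_{i,T+1}=0$, with the other storage intervals symmetric and large enough for the centralized policy that we exhibit. Such a policy need only be causal, respect arc capacities, and balance each agent over the whole horizon. For pooled networks, $\dv$ and $\nabla$ refer to the original graph on $\mc M\cup\{o\}$, and $b_i=\sum_tb_{i,t}$. Unspecified values of $b$ and $w$ are zero.

\begin{lemma}\label{lem:pooled}
Suppose that contracts are feasible at level $\theta$ in a pooled network. Then there are flows $z$ and $g^1,\dots,g^T$ with $\dv z=b$ and $z_e\pm\sum_k|g_e^k|\in[\underline f_e,\overline f_e]$ such that
\begin{equation}\label{eq:test}
\theta\sum_iw_{i,k}\phi(i)\le\sum_{e:\,\tau_e\ge k}|g_e^k|\,|\nabla_e\phi|
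\end{equation}
for every $k$ and every $\phi$ with $\phi(o)=0$.
\end{lemma}
\begin{proof}
Regard a grid arc as a contract whose firm quantity is the midpoint of its capacity. The agent holds the half-width as a right in period $\tau_e$, and the grid holds no rights. Writing $i'$ for the other end of an arc $e$ at $i$, define
\[
r_i=b_i-\dv z(i),\qquad
\Delta_{i,j}=\sum_{k\ge j}\Big(\sum_{e\ni i}(y^k_{e,i}-y^k_{e,i'})-\theta w_{i,k}\Big),
\]
where rights with $k>\tau_e$ are zero.

Present agent $i$ with two sequences of inflows and revisions that vanish before period $j$. From period $j$ on, let one maximize and the other minimize the net inflow. The agent acts identically before period $j$ and must balance in both cases. Hence $\Delta_{i,j}\ge|r_i+a|$, where $a$ is the net inflow caused by its decisions before period $j$. In particular,
\begin{equation}\label{eq:slack}
\Delta_{i,j}\ge0\quad\forall j,\qquad\Delta_{i,1}\ge|r_i|.
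\end{equation}

Among all $(z,y)$ satisfying \eqref{eq:cap} on every arc and \eqref{eq:slack} at every agent, with no rights held by the grid, choose one that minimizes $\sum k\,y^k_{e,i}$. Suppose that $\Delta_{i,j}>0$, with $j$ maximal for this $i$. Then some $y^j_{e,i}$ is positive. Take $0<\delta\le\min\{\Delta_{i,j},y^j_{e,i}\}$.

If $j>1$, move $\delta$ from $y^j_{e,i}$ to $y^{j-1}_{e,i}$. This lowers $\Delta_{i,j}$ by $\delta$ and lowers no other slack. If $j=1$, reduce $y^1_{e,i}$ by $\delta$ and shift $z_e$ by $\min\{\delta,|r_i|\}$ so as to reduce $|r_i|$. If $i'$ is an agent, $\Delta_{i',1}$ then grows by $\delta$ and $|r_{i'}|$ by at most $\delta$. Both changes preserve \eqref{eq:cap} and \eqref{eq:slack}, contradicting minimality.

Thus all $\Delta_{i,j}$ and $r_i$ vanish. The flows $g_e^k=y^k_{e,\rm tail}-y^k_{e,\rm head}$ satisfy $\dv g^k(i)=\theta w_{i,k}$, and \eqref{eq:test} follows from \eqref{eq:parts}.
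\end{proof}

We next construct a network that we call a \emph{shifter}. Fix integers $S\ge1$ and $K\ge4$, and periods $t_1<\dots<t_S$. Put $N=K^S$, $n_k=K^{S-k}$ and $\nu=K/(K-2)\le2$. The agents are as follows.
\begin{itemize}
\item For $1\le k\le S$, there are \emph{relays} $(k,s,\sigma)$ with integer $0\le s<N+n_k$ and $\sigma\in\{0,1\}^{k-1}$. Those with $k=1$ and $s<N$ have $b=-1$.
\item For $0\le s<N$, there is a \emph{supplier} $s$ with $b=1$. Each symbol $(S+1,s,\sigma)$ with $\sigma\in\{0,1\}^S$ denotes this supplier.
\item For $1\le k\le S$, there is an \emph{inlet} $k$ with $b=n_k/2$ and an \emph{outlet} $k$ with $b=-n_k/2$.
\end{itemize}
There are at most $3(2K)^S$ agents. For each $k\le S$, the following lines have period $t_k$ and capacity $[0,1]$:
\begin{align}
(k+1,s,\sigma)&\to(k,\ s+\sigma_kn_k,\ \sigma_1\cdots\sigma_{k-1})&&s<N,\ \sigma\in\{0,1\}^k,\label{eq:a1}\\
\text{inlet }k&\to(k,s,\sigma)&&s<n_k,\ \sigma\in\{0,1\}^{k-1},\label{eq:a2}\\
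(k,s,\sigma)&\to\text{outlet }k&&s\ge N,\ \sigma\in\{0,1\}^{k-1}.\label{eq:a3}
\end{align}
The suppliers have only outgoing lines, with lower capacity zero. Hence the flows of Lemma~\ref{lem:pooled} satisfy, in each shifter,
\begin{equation}\label{eq:budget}
\sum_{e\text{ at a supplier}}\ \sum_k|g_e^k|\le\sum_{e\text{ at a supplier}}z_e=N.
\end{equation}

\begin{lemma}\label{lem:shifter}
(a) Suppose that, for each $k$, an additional amount $F_k\in[-n_k/2,n_k/2]$ enters at inlet $k$ and leaves at outlet $k$. Then there is a feasible flow whose values in period $t_k$ depend only on $F_1,\dots,F_k$.

(b) For each $j\le S$, there is a function $\chi_j$ from the agents to $[0,1]$ that equals $1$ at the inlets $k\ge j$ and $0$ at the outlets $k\ge j$. It satisfies $|\nabla_e\chi_j|\le\nu n_j/(2N)$ on the suppliers' lines, and $\nabla_e\chi_j=0$ on all other lines of period at least $t_j$.
\end{lemma}
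\begin{proof}
(a) Put $\lambda_k=1/2+F_k/n_k$. For a binary word $\sigma$, let $P(\sigma)=\prod_m\lambda_m^{\sigma_m}(1-\lambda_m)^{1-\sigma_m}$. Send $P(\sigma)$ on \eqref{eq:a1}, and $P(\sigma1)$ on \eqref{eq:a2} and \eqref{eq:a3}.

A relay with $s<N$ receives $P(\sigma0)+P(\sigma1)=P(\sigma)$. It passes this amount on, or consumes it if $k=1$. A relay with $s\ge N$ receives and passes on $P(\sigma1)$. Each supplier ships one unit. Inlet $k$ ships, and outlet $k$ receives, $n_k\lambda_k=n_k/2+F_k$.

(b) Let $H=\sum_{m\ge j}n_m$. Then $H\le n_jK/(K-1)\le N/(K-1)$, so
\begin{equation}\label{eq:H}
H/(N-H)\le\nu n_j/N.
\end{equation}
For $k\ge j$, put $\Theta(k,s,\sigma)=s+\sum_{m=j}^{k-1}\sigma_mn_m$. This expression is preserved along \eqref{eq:a1} for $k\ge j$. It is less than $H$ at the neighbors of the inlets $k\ge j$, and at least $N$ at the neighbors of the outlets $k\ge j$. At the neighbors of supplier $s$ it lies in $[s,s+H]$; give the supplier itself the value $s+H/2$.

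Let $\chi_j$ be $(N-\Theta)/(N-H)$ clipped to $[0,1]$, with the stated values at inlets and outlets. The claims follow from \eqref{eq:H}. The remaining agents touch no line of period at least $t_j$ and can be given the value zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:T}]
Lemma~\ref{lem:upperT} and Proposition~\ref{prop:examples} give the upper bounds. For the lower bound, take a shifter with $S=T$ and $t_k=k$. In period $k$, give inlet $k$ an uncertain inflow with $w=n_k/2$, and give outlet $k$ a grid arc of capacity $[-n_k/2,n_k/2]$. Lemma~\ref{lem:shifter}(a) yields $\theta_C\ge1$.

If contracts are feasible at level $\theta$, then \eqref{eq:test} with $\phi=\chi_j$ gives
\[
\theta\le\frac{\nu}{N}\sum_{e\text{ at a supplier}}|g_e^j|.
\]
Summing over $j$ and using \eqref{eq:budget} gives $\theta T\le\nu$. The price is therefore at least $T(K-2)/K$. The two claims follow by letting $K\to\infty$ and by taking $K=4$.
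\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:affine}]
Let $f=z+\sum_v\xi_vp^v$ be an affine policy feasible at level $\theta>0$, where $v$ ranges over nodes with $w_v>0$. Then $\dv z=b$, and $\dv p^v$ is the unit vector at $v$. For $v=(i,k)$, the flow $p^v$ vanishes on arcs of period less than $k$. Robust feasibility gives $z_e\pm\theta\sum_vw_v|p^v_e|\in[\underline f_e,\overline f_e]$. Thus $g^k=\theta\sum_iw_{i,k}p^{(i,k)}$ is feasible in \eqref{eq:LP}.

Conversely, take a solution of \eqref{eq:LP}. For each $k$, orient the arcs in the support of $g^k$ along that flow and cancel directed cycles. This only decreases $|g^k|$. Outflow is at least inflow at every node other than $o$, so afterwards no arc leaves $o$.

At a node $v\ne o$ with outflow $m_v^k>0$, define for each outgoing arc $e$
\[
\eta^k_e=\frac{|g_e^k|}{m_v^k}\Big(\xi_v\mathbf 1\{v\text{ is in period }k\}+\sum_{e'\text{ into }v}\eta^k_{e'}\Big).
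\]
The bracket is at most $m_v^k$ in absolute value whenever $|\eta^k_{e'}|\le|g^k_{e'}|$ on the incoming arcs. Hence $|\eta_e^k|\le|g_e^k|$.

On each line, give the right $|g_e^k|$ to the agent that $g^k$ leaves. In period $k$, each agent evaluates the formula at its own nodes in topological order, reading the values on incoming lines from the revisions it receives. The flows $f_e=z_e+\sum_k\sgn(g_e^k)\eta_e^k$ are causal. They satisfy the agent's balance equations and bounds for all permitted revisions. The topological order of the whole graph gives the sequential computation, and composing the local policies gives a centralized affine policy.
\end{proof}

\subsection*{Preliminaries for the proofs of Theorems~\ref{thm:sym} and~\ref{thm:size}}
Let $G_k$ be the part of the time-expanded graph formed by $o$ and the nodes and arcs of period at least $k$. Given arc lengths $\ell\ge0$, let $d_k(v)$ be the undirected distance from $v$ to $o$ in $G_k$. It is finite because of the storage arcs. For $v=(i,t)$, put $d(v)=d_t(v)$.

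Fix a centralized policy $f$ feasible at level $\theta$, and let $h(\xi)=(f(\xi)-f(-\xi))/2$. Then $h$ is causal and $\dv h(\xi)=\xi$.

\begin{lemma}\label{lem:dual}
(a) Let $\phi_k$ be functions on the nodes of $G_k$ with $\phi_k(o)=0$. There is a vertex $\xi$ of $\Xi(\theta)$, depending on $\epsilon_1,\dots,\epsilon_T$, such that
\[
\theta\sum_{v=(i,t)}w_v\max_{k\le t}|\phi_k(v)|\le\E\sum_e|h_e(\xi)|\,\Big|\sum_{k\le\tau_e}\epsilon_k\nabla_e\phi_k\Big|.
\]
(b) Let $\theta'\ge0$, and let $\mc Y$ be a polytope with $\max_{y\in\mc Y}\ell^\top y\ge\theta'\sum_vw_vd(v)$ for all $\ell\ge0$. Then there are $y\in\mc Y$ and flows $g^k$ supported on $G_k$ with $\dv g^k=\theta'w^k$ and $\sum_k|g^k|\le y$.
\end{lemma}
\begin{proof}
(a) For $v=(i,t)$, put $\pi(v)=\sum_{k\le t}\epsilon_k\phi_k(v)$. Let $\xi_v=\theta w_v$ if $\pi(v)\ge0$, and $\xi_v=-\theta w_v$ otherwise. Extend $\phi_k$ by zero and apply \eqref{eq:parts} to $\phi_k$ and $h(\xi)$. Multiply by $\epsilon_k$ and take expectations. Arcs with $\tau_e<k$ drop out, because $h_e(\xi)$ depends only on $\epsilon_1,\dots,\epsilon_{\tau_e}$. Summing over $k$ gives
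\[
\theta\sum_vw_v\E|\pi(v)|=\E\sum_eh_e(\xi)\sum_{k\le\tau_e}\epsilon_k\nabla_e\phi_k .
\]
Finally, $\E|\pi(v)|\ge|\E[\epsilon_k\pi(v)]|=|\phi_k(v)|$ for $k\le t$.

(b) The vectors $y$ for which such flows exist form a nonempty polyhedron $\mc G$ that is closed under increases. If $\mc G\cap\mc Y=\emptyset$, separation gives $\ell\ge0$ with $\max_{\mc Y}\ell^\top y<\inf_{\mc G}\ell^\top y$. Routing each inflow along a shortest path shows that the infimum is at most $\theta'\sum_vw_vd(v)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:bumps}
For every $\ell\ge0$, there are random functions $\phi_k\ge0$ on the nodes of $G_k$, vanishing at $o$, such that $\sum_{k\le\tau_e}|\nabla_e\phi_k|\le\ell_e$ always holds, and $\E\max_{k\le t}\phi_k(v)\ge d(v)/\overline\Lambda$ for each $v=(i,t)$.
\end{lemma}
\begin{proof}
If $\overline\Lambda=T$, take $\phi_k=d_k/T$. Otherwise, consider the finitely many numbers $R=2^s$, $s\in\mathbb Z$, for which $2R\le d(v)<4R$ at some node $v$.

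Fix such an $R$. Obtain $\ell^R$ from $\ell$ by setting all lengths at most $R/(MT)$ to zero, and let $d_k^R$ be the corresponding distances. Put $\rho=R/\ln(15T)\le R/2$ and $\vartheta_k=R-\rho X_k$, where the $X_k$ are independent standard exponential variables. If some $\vartheta_k$ is negative, which has probability at most $1/15$, set all $\psi_k^R=0$. Otherwise, set
\[
\psi_k^R(u)=\Big(\min\big\{\rho,\ d_k^R(u)-\vartheta_k,\ \min_{j<k}(\vartheta_j-d_j^R(u))\big\}\Big)_+ .
\]
These functions vanish at $o$, and at most one of them is positive at any node.

Let $e$ join $u$ and $u'$. For $k\le\tau_e$, we have $|\nabla_e\psi_k^R|\le\ell_e^R$. If $\psi_j^R(u)$ and $\psi_k^R(u')$ are positive with $j<k\le\tau_e$, their sum is at most $d_j^R(u)-d_j^R(u')\le\ell_e^R$. Therefore
\[
\sum_{k\le\tau_e}|\nabla_e\psi_k^R|\le\min\{\ell_e^R,R\}.
\]
Now sum over $R$. The scales $R\le\ell_e$ contribute at most $2\ell_e$ in total. The scales $R\ge MT\ell_e$ contribute nothing. At most $1+\log_2(MT)$ scales remain, each contributing at most $\ell_e$. Thus $\phi_k=\sum_R\psi_k^R/\log_2(8MT)$ has the first property.

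Let $v=(i,t)$ satisfy $2R\le d(v)<4R$. A simple path has at most $MT$ arcs, so $d_t^R(v)\ge R$. Hence there is a first $k\le t$ with $d_k^R(v)-\vartheta_k\ge-\rho$. Given this index, memorylessness shows that $d_k^R(v)-\vartheta_k\ge\rho$ with probability at least $\exp(-2)$. So $\max_{k\le t}\psi_k^R(v)=\rho$ with probability at least $\exp(-2)-1/15\ge1/15$. Since $\rho\ge d(v)/(4\ln(15T))$, the second property follows.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $D$ be even, and assign a number in $[-1,1]$ to each word in $\mc W=\{0,\dots,D\}^D$. For a word $u$ of length at most $D$, let $m(u)$ be the average of these numbers over the extensions of $u$. For $v\in\mc W$, put
\[
F_v=\sum_{j=1}^D(-1)^jm(v_1,\dots,v_{j-1},v_j-1),
\]
where the digit $-1$ is read as $D$. If $v$ is uniform, then $\E(|F_v|-8r)_+\le11\cdot4^{-r}$ for every integer $r\ge0$.
\end{lemma}
\begin{proof}
The sequence $m_j=m(v_1,\dots,v_j)$ is a martingale in $[-1,1]$. Given $v_1,\dots,v_{j-1}$, the variable $m'_j=m(v_1,\dots,v_{j-1},v_j-1)$ has the same law as $m_j$. Since $D$ is even, $F_v=\sum_jZ_j$ with
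\[
Z_j=(-1)^j(m'_j-m_{j-1})+\mathbf 1\{j\text{ odd}\}(m_j-m_{j-1}).
\]
The $Z_j$ are martingale differences with $|Z_j|\le4$. The conditional variance of $Z_j$ is at most four times that of $m_j$. Consequently, given any prefix of $v$, the remaining sum has variance at most $4$. By Kolmogorov's maximal inequality, its partial sums reach absolute value $4$ with conditional probability at most $1/4$.

When $|Z_1+\dots+Z_j|$ first reaches $8i$, it is at most $8i+4$. It then goes on to reach $8(i+1)$ with conditional probability at most $1/4$. Hence $\Pr(|F_v|\ge8i)\le4^{-i}$, and $\E(|F_v|-8r)_+\le8\sum_{i\ge r}4^{-i}\le11\cdot4^{-r}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sym}]
\emph{Upper bound.} Apply Lemma~\ref{lem:dual}(a) with $\phi_k=d_k$. We have $|h_e|\le\overline f_e$, and $|\nabla_ed_k|\le\ell_e$ for $k\le\tau_e$. The convex function $a\mapsto\E|\sum_k\epsilon_ka_k|$ has maximum $\gamma_T\ell_e$ on $[-\ell_e,\ell_e]^T$. Hence $\theta\sum_vw_vd(v)\le\gamma_T\ell^\top\overline f$. Lemma~\ref{lem:dual}(b) with $\mc Y=\{\overline f\}$ gives a solution of \eqref{eq:LP} with $z=0$ at level $\theta/\gamma_T$. Now apply Theorem~\ref{thm:affine}.

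\emph{Lower bound.} Modify the network in the proof of Theorem~\ref{thm:T} as follows. Set $b=0$ and treat the symbols $(T+1,s,\sigma)$ as distinct agents. Give the lines \eqref{eq:a1}--\eqref{eq:a3} capacity $[-2,2]$. Give inlet $k$ the width $n_k\gamma_T/T$, and give the grid arc of outlet $k$ capacity $[-n_k,n_k]$. Finally, join each pair $(T+1,s,\sigma)$, $(T+1,s,\mathbf 1-\sigma)$ by one line of period $T$ and capacity $[-2^{1-T},2^{1-T}]$. The half-widths of these new lines sum to $N$.

Suppose first that the inflows are extreme, with signs $a_1,\dots,a_T$. For $\sigma\in\{0,1\}^T$, put
\[
P(\sigma)=2^{1-T}\sgn\sum_ka_k(2\sigma_k-1),\qquad\sgn0=0.
\]
For a shorter word, let $P$ be the sum over its extensions. By symmetry, $P(\emptyset)=0$, and $P$ depends only on $a_1,\dots,a_k$ at words of length $k$.

Use this $P$ in the flow of Lemma~\ref{lem:shifter}(a). The relays balance as before. The new lines balance their ends because $P(\mathbf1-\sigma)=-P(\sigma)$. Inlet $k$ ships
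\[
n_ka_k\,\E[\epsilon_k\sgn(\epsilon_1+\dots+\epsilon_T)]=a_kn_k\gamma_T/T,
\]
which is its inflow, and outlet $k$ sends the same amount to the grid. Multilinear interpolation preserves causality and feasibility, so $\theta_C\ge1$.

Define $\chi_j$ as before, now using the formula for $\Theta$ at $k=T+1$ as well. Among arcs of period at least $j$, its gradient vanishes except on the new lines, where it is at most $\nu n_j/N$ by \eqref{eq:H}. Thus \eqref{eq:test} gives $\theta\gamma_T/T\le(\nu/N)\sum_{e\text{ new}}|g_e^j|$. Summing over $j$ gives $\theta_L\gamma_T\le\nu$. Let $K\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:size}]
\emph{Upper bound.} Let $\mc Y$ be the convex hull of the vectors $|h(\xi)|$ over the vertices $\xi$ of $\Xi(\theta)$. By Lemmas~\ref{lem:dual}(a) and~\ref{lem:bumps}, the hypothesis of Lemma~\ref{lem:dual}(b) holds with $\theta'=\theta/\overline\Lambda$. We obtain flows $g^k$ and a distribution $\mu$ on the vertices with $\sum_k|g^k|\le y:=\E_\mu|h(\xi)|$. Put $z=\E_\mu(f(\xi)+f(-\xi))/2$. Then $\dv z=b$, and
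\begin{equation}\label{eq:minmax}
z_e+y_e=\E_\mu\max\{f_e(\xi),f_e(-\xi)\},\qquad z_e-y_e=\E_\mu\min\{f_e(\xi),f_e(-\xi)\}
\end{equation}
both lie in $[\underline f_e,\overline f_e]$. Hence $\theta_L\ge\theta_A\ge\theta/\overline\Lambda$, which gives both upper bounds.

\emph{Construction for the lower bound.} Fix $S\ge1$ and an even $D\ge2$. Put
\[
W=|\mc W|=(D+1)^D,\qquad K=S(D+1)+1,\qquad\kappa=8\lceil\log_4(11(K-1))\rceil .
\]
The horizon consists of $S$ \emph{epochs} of $W$ periods each. The periods of an epoch are labeled by $\mc W$ in lexicographic order, and $t_k$ is the last period of epoch $k$. For each $v\in\mc W$, take a shifter with parameters $S,K,t_1,\dots,t_S$. These shifters are shared by all epochs.

Epoch $k$ also has its own agents: a \emph{hub} for each word $u\in\{0,\dots,D-1\}^j$ with $0\le j\le D$, two \emph{ends} $v^0,v^1$ for each $v\in\mc W$, and two \emph{reserves}. The $D^D$ hubs of length $D$ are \emph{leaves}. Leaf $p$ has an uncertain inflow of width $a_k=n_k/(2\kappa)$ in period $p$ of the epoch. The arcs of the epoch are as follows.
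\begin{itemize}
\item \emph{Tree arcs.} For a hub $u$ of length $j\ge1$, let $u^-$ be $u$ without its last digit, and let $u^+$ be $u$ with its last digit increased by one. For each $v\in\mc W$ extending $u^+$, there are arcs $u\to v^{j\bmod2}$ and $v^{(j-1)\bmod2}\to u^-$. Their period is the last word extending $u$. The empty hub has a grid arc of period $t_k$. All these arcs have capacity $[-Wa_k,Wa_k]$.
\item \emph{Links.} There are arcs from $v^0$ to inlet $k$ of shifter $v$, and from outlet $k$ of that shifter to $v^1$. They have period $t_k$ and capacity $[-n_k/2,n_k/2]$.
\item \emph{Reserve arcs.} There are arcs from every end to the first reserve, from the first reserve to the second, and from the second to every end. They have period $t_k$ and capacity $[0,Wa_k/(K-1)]$.
\end{itemize}
This pooled network has $SW$ periods and at most $4SW+3W(2K)^S\le4W(2K)^S$ agents.

\emph{A centralized policy at level one.} Apply Lemma~\ref{lem:tail} to the inflows of epoch $k$ divided by $a_k$, assigning zero to words that contain the digit $D$. Send $a_km(u)$ on each tree arc created for hub $u$. This is causal. Each hub passes on the total inflow of the leaves below it, and the empty hub sends that total to the grid.

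End $v^0$ is left with a surplus $a_kF_v$, and end $v^1$ with an equal deficit. Send $a_k$ times the value of $F_v$ clipped to $[-\kappa,\kappa]$ through shifter $v$, using Lemma~\ref{lem:shifter}(a). Send the remainder through the reserves in the required direction. By Lemma~\ref{lem:tail}, the absolute remainders total at most $Wa_k/(K-1)$. Therefore $\theta_C\ge1$.

\emph{A bound for contracts.} Fix a leaf $p$ of epoch $k$. For a word $u$, let $l(u)$ be the length of its longest common prefix with $p$. Define $\phi$ as follows.
\begin{itemize}
\item At a hub $u$ of epoch $k$, it is the least integer $\ge l(u)$ with the parity of the length of $u$.
\item At an end $v^s$ of epoch $k$, it is the least integer $\ge l(v)$ with the parity of $s$.
\item On shifter $v$, it is $\phi(v^1)+(\phi(v^0)-\phi(v^1))\chi_k$. At all other nodes it is zero.
\end{itemize}
Then $\phi(p)=D$, $0\le\phi\le D+1$ and $|\phi(v^0)-\phi(v^1)|=1$. Also, $\phi$ vanishes at the empty hub.

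Consider the tree arcs of epoch $k$ created for a hub $u$ of length $j$, and suppose that their period is not earlier than $p$. Then $p$ does not extend $u^+$. If $p$ extends $u$, then $l(u)=j$ and $l(v)=l(u^-)=j-1$. Otherwise $l(u)=l(v)=l(u^-)$. In both cases $\nabla\phi=0$ on these arcs.

Among the arcs not earlier than $p$, the gradient can therefore be nonzero only on the suppliers' lines, on the reserve arcs of epoch $k$, and on the links of later epochs. It is at most $n_k/N$ on the first group and at most $D+1$ on the other two.

Take $z$ and $g$ from Lemma~\ref{lem:pooled}. On a reserve arc, $\sum_t|g_e^t|\le z_e$. By conservation at the two reserves, these $z_e$ total at most $3Wa_k/(K-1)$. The half-widths of the links of later epochs total $W\sum_{k'>k}n_{k'}\le Wn_k/(K-1)$. Let $Y_k$ be the sum of $|g_e^t|$ over all suppliers' lines and all periods $t$ of epoch $k$. Summing \eqref{eq:test} over the leaves of the epoch gives
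\[
\theta a_kD^{D+1}\le\frac{n_k}{N}Y_k+\frac{(D+1)W}{K-1}(3a_k+n_k)\le\frac{n_k}NY_k+\frac{2Wn_k}{S}.
\]
Divide by $Wn_k$ and sum over $k$. We have $D^D/W\ge1/3$, and $\sum_kY_k\le WN$ by \eqref{eq:budget}. Hence $\theta SD/(6\kappa)\le3$, and
\begin{equation}\label{eq:SD}
\theta_C/\theta_L\ge SD/(18\kappa).
\end{equation}

\emph{Choice of parameters.} Since $\Lambda\ge1$, we may assume that $M$ is large. Put $L=\ln M$.

If $T\le L^8$, then $\min\{T,L\ln T\}\le8\ln L\cdot\min\{T,L\}$. The claim follows from the last part of Theorem~\ref{thm:T}, applied with horizon $\min\{T,\lfloor\log_8(M/3)\rfloor\}$.

If $T>L^8$, take $S=\lfloor L/(8\ln L)\rfloor$ and $D=2\lfloor\ln T/(8\ln L)\rfloor$. Then $D\ge2$, $D+1\le L$ and $2K\le L^2$. It follows that $W\le T^{1/4}$ and $\kappa=O(\ln L)$. The network has at most $LT^{1/4}\le T$ periods and at most $4T^{1/4}M^{1/4}\le M$ agents. By \eqref{eq:SD}, its price is at least a constant times $L\ln T/(\ln L)^3$.
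\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cost}]
Take $z$, $y$ and $g^k$ from the upper bound in Theorem~\ref{thm:size}, and implement $(z,\varepsilon g)$ as in Theorem~\ref{thm:affine}. For all permitted inflows and revisions, $f_e$ stays in $[z_e-\varepsilon y_e,z_e+\varepsilon y_e]$. On this interval, convexity and nonnegativity give
\[
c_e(f_e)\le\frac{1+\varepsilon}{2}\big(c_e(z_e+y_e)+c_e(z_e-y_e)\big)\le\frac{1+\varepsilon}2\,\E_\mu\big[c_e(f_e(\xi))+c_e(f_e(-\xi))\big].
\]
The second inequality follows from \eqref{eq:minmax} and Jensen's inequality. The total cost of the centralized policy is at most $V$ in every scenario, so summing over the arcs proves the claim.
\end{proof}

\end{document}
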